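# The critical rate of $(\alpha,\phi)$-weak dependence for central limit theorems and spatial-temporal density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** A sequence is $(\alpha,\phi)$-weakly dependent when the mixing coefficient between $u$ variables and $v$ later ones at distance $r$ is at most $\phi(u,v)\alpha(r)$. Forzani, Fraiman and Llop used this notion in density estimation and noted that it lacked a central limit theorem. We consider strictly stationary sequences with a finite moment of order $m\in(2,\infty]$, with $\alpha(r)=O(r^{-a})$ and $\phi(u,v)=\max(u,v)^p\min(u,v)^q$. We prove that the central limit theorem holds for all of them if and only if
$$a>\max\{m/(m-2),\ p+\min(q,1/2)\}.$$
For bounded variables and $\phi(u,v)=uv$ the critical exponent is $3/2$, and we construct random signs for which the theorem fails at that exponent. For this weight, $3/2$ is also critical for the asymptotic normality of the nearest neighbor density estimator, in the stationary case with a smooth density and bounded, mean square continuous local times.

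**Keywords** Weak dependence · Central limit theorem · Counterexample · Density estimation · Local times

**Mathematics Subject Classification** 60F05 · 60G10 · 62G07

## 1 Introduction

The marginal density of a process with a regular local time can be estimated at the parametric rate. Castellana and Leadbetter (1986) obtained this rate from one long path, and Llop et al. (2011) from independent curves. Forzani et al. (2013) treated a dependent sequence of random fields, and introduced for it the $(\alpha,\phi)$-weak dependence, with the weights
$$\phi(u,v)=2v,\qquad u+v,\qquad uv,\qquad \rho(u+v)+(1-\rho)uv\quad(0<\rho<1).\tag{1}$$
Their result on asymptotic normality is confined to $\alpha$-mixing, since no central limit theorem (CLT) was at hand for the wider notion.

For $\alpha$-mixing sequences with $m$ moments and $\alpha(r)=O(r^{-a})$, Ibragimov (1962) proved the CLT when $a>m/(m-2)$. This condition is sharp (Davydov 1973; Doukhan et al. 1994). Coefficients that grow with the number of variables are common for lattice fields; see Neaderhouser (1980), Takahata (1983) and Nahapetian (1991). The theorems of Bolthausen (1982) and Dedecker and Rio (2000) require control of the dependence between one variable and infinitely many others. This covers the first weight in (1), but not the other three.

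For those weights the usual tool is Bernstein's blocks, as in Doukhan and Louhichi (1999). That method needs neighboring long blocks to be nearly independent, which for $\phi=uv$ means $a>2$. For related coefficients defined by Lipschitz functions, Doukhan and Wintenberger (2007) require exponents above $2$ or above $4$. We know of no earlier CLT for $\phi=uv$ with $a<2$, and of no counterexample showing that this weight raises Ibragimov's exponent.

Here we find the exact exponent for every weight $\max(u,v)^p\min(u,v)^q$, and decide the critical case. The weight $u+v$ costs nothing in comparison with $\alpha$-mixing. The weight $uv$ raises the exponent for bounded variables from $1$ to $3/2$. In particular, the CLT holds for $3/2<a\le2$, where the hypothesis gives no approximate independence between neighboring long blocks.

The counterexample perturbs Gaussian white noise along randomly placed Haar vectors at infinitely many scales. Each perturbation is a smooth form of the parity constraint of Pruss (1998) and Bradley and Pruss (2009), whose theorems give no rate of dependence. The positive result rests on replacing large values of a sum by functions of few of its terms, an adaptation of Maurey's sampling argument (Pisier 1981).

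Section 2 fixes the notion of dependence. Section 3 states the results for sums and for the density estimator, and Sect. 4 constructs the example. Appendix A lists the known results that we use. The proofs are in Appendices B and C.

## 2 Dependence notions

All sequences are indexed by $\mathbb Z$ and strictly stationary. For a finite set $F\subset\mathbb Z$ let $\mathcal M_F=\sigma(X_t:t\in F)$, and put
$$\alpha(F,G)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal M_F,\ B\in\mathcal M_G\}.$$

**Definition 1** (Forzani et al. 2013) Let $\phi:\mathbb N^2\to[1,\infty)$ and $\alpha(r)\downarrow0$. A sequence of random elements is *$(\alpha,\phi)$-weakly dependent* if
$$\alpha(F,G)\le\phi(u,v)\alpha(r)$$
whenever $|F|\le u$, $|G|\le v$ and $\min G-\max F\ge r\ge1$.

We say that the sequence satisfies $D(a,\phi)$ if one can take $\alpha(r)=Cr^{-a}$ for some $C$.

*Remark 1* The notion was introduced as the case of indicator functions in the definition of Doukhan and Louhichi (1999). As in that definition, $u$ and $v$ count the variables that generate the two $\sigma$-fields. If intermediate times were included without being counted, the choice $u=v=2$ would give back $\alpha$-mixing.

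## 3 Limit theorems

### 3.1 Setting and notation

For a real sequence write $S_F=\sum_{t\in F}X_t$ and $S_T=X_1+\dots+X_T$. The norm of $L^b$ is $\|\cdot\|_b$. Throughout, $2<m\le\infty$, and $m/(m-2)$ means $1$ when $m=\infty$. For $p,q\ge0$ let
$$\phi_{p,q}(u,v)=\max(u,v)^p\min(u,v)^q.$$
Constants $C$ may change from line to line.

For the density problem, let $\{\mathcal X_t\}$ be a sequence of measurable random fields on $\mathbf S=[0,1]^d$. Each field is regarded as one random element. Fix $x\in\mathbb R$ and put
$$\ell_t(b)=\frac1{2b}\int_{\mathbf S}\mathbb I\{|\mathcal X_t(\mathbf s)-x|\le b\}\,d\mathbf s.$$
The estimator of Forzani et al. (2013) is
$$\widehat f(x)=\frac{k_T}{2Th_T},\qquad h_T=\min\Big\{b>0:2b\sum_{t=1}^T\ell_t(b)\ge k_T\Big\}.$$
We use the following assumptions.

**H1** All the variables $\mathcal X_t(\mathbf s)$ have the same density $f$, with $f(x)>0$ and $f''$ bounded near $x$.

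**H2** The field $\mathcal X_0$ admits a local time, $\sup_{b>0}\|\ell_0(b)\|_m<\infty$, and $\ell_t(b)$ has a limit $\ell_t$ in $L^2$ as $b\to0$.

**H3** $0<k_T<T$ and $k_T=o(T^{3/4})$.

### 3.2 Partial sums

**Theorem 1** (Asymptotic normality) *Let $\{X_t\}$ be centered, with $\|X_0\|_m<\infty$, and let it satisfy $D(a,\phi)$ with $a>m/(m-2)$. Suppose that for some $p\ge0$ one of the following holds:*

(a) *$\phi(u,1)\le Cu^p$ for all $u$, and $a>p+1/2$;*

(b) *$\phi(u,u)\le Cu^p$ for all $u$, and $a>p$.*

*Then $\sigma^2=\sum_{t\in\mathbb Z}\operatorname{cov}(X_0,X_t)$ converges absolutely, and $S_T/\sqrt T\to\mathcal N(0,\sigma^2)$ in distribution.*

**Theorem 2** (Critical example) *Let $p\ge1/2$ and let $M\ge2$ be an integer. There is a strictly stationary sequence with $P(X_t=1)=P(X_t=-1)=1/2$ such that:*

(i) *any $M$ of the variables are independent;*

(ii) *if $|F|\le u$, $|G|\le v$ and $\operatorname{dist}(F,G)\ge r\ge1$, then, even for interlaced sets,*
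$$\alpha(F,G)\le C\,\phi_{p,1/2}(u,v)\,r^{-p-1/2};$$

(iii) *$S_T/\sqrt T$ tends to $\mathcal N(0,1)$ along one subsequence, and to a non-normal law of variance one along another.*

By the convergence of types theorem, (iii) excludes a nondegenerate limit under any centering and scaling.

**Theorem 3** (Exact threshold) *Let $p,q\ge0$ and $a>0$. The sums $S_T/\sqrt T$ have a normal limit, possibly degenerate, for every centered sequence with $\|X_0\|_m<\infty$ that satisfies $D(a,\phi_{p,q})$ if and only if*
$$a>a^*:=\max\Big\{\frac m{m-2},\ p+\min\Big(q,\frac12\Big)\Big\}.$$

*Remark 2* The critical exponents of the usual weights are as follows.

| $\phi(u,v)$ | Critical exponent |
|---|---|
| $2v$ or $u+v$ | $m/(m-2)$ |
| $uv$ or $\rho(u+v)+(1-\rho)uv$ | $\max\{m/(m-2),\ 3/2\}$ |
| $(u+v+1)^p$ | $\max\{m/(m-2),\ p\}$ |
| $u^pv^q$ | $\max\{m/(m-2),\ \min(p,q)+1/2\}$ |

For the last row, which also covers $2v$, sufficiency follows from Theorem 1(a), reversing time if $q<p$. Necessity follows from $u^pv^q\ge\phi_{p\wedge q,p\wedge q}(u,v)$. Each other weight is comparable to some $\phi_{p,q}$.

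### 3.3 Density estimation

**Theorem 4** (Nearest neighbor estimator)

(a) *Assume H1–H3, and let $\{\mathcal X_t\}$ satisfy $D(a,\phi)$, with $a$, $m$ and $\phi$ as in Theorem 1. Then*
$$\sqrt T\big(\widehat f(x)-f(x)\big)\to\mathcal N\Big(0,\sum_{t\in\mathbb Z}\operatorname{cov}(\ell_0,\ell_t)\Big)\quad\text{in distribution.}$$

(b) *Let $p\ge1/2$, $q\ge0$ and $a=p+\min(q,1/2)$. There are pairwise independent fields that satisfy $D(a,\phi_{p,q})$, H1 and H2, with $x=0$ and $m=\infty$, and have the following property. For every $k_T$ satisfying H3, $\sqrt T(\widehat f(0)-f(0))$ has both a normal and a non-normal subsequential limit.*

*Remark 3* For power laws, the mixing hypothesis in Theorem 2 of Forzani et al. (2013) means $\phi=1$ and $a>2$. If $m\ge6$, part (a) allows all four weights in (1) and every $a>3/2$. By part (b), $a=3/2$ is not enough for the last two weights. Under their geometric $(\alpha,\phi)$-weak dependence every $a$ is available, so any $m>2$ suffices.

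The remaining hypotheses differ. We use H2 in place of their conditions on joint densities, and we impose dependence on whole fields rather than site by site.

## 4 A critical example

Shifting each of $n$ variables by $n^{-1/2}$ changes the limit law of their sum. We arrange such shifts so that they can be detected only from a positive fraction of the variables. The small size of the individual shifts accounts for the term $1/2$ in the exponent.

### 4.1 Perturbations of white noise

Fix a multiple $K$ of $4$ with $K\ge\max\{12,2p+1,M+1\}$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $\ell^2(\mathbb Z)$. Let $\gamma$ be the law of an iid standard normal sequence.

A *packet* is a $K$-tuple $\mathbf w=(w_1,\dots,w_K)$ of finitely supported vectors, with $w_i$ supported in $i+K\mathbb Z$. Put $\|\mathbf w\|^2=\sum_i\|w_i\|^2$, and let $\mathbf w_E=(w_1\mathbb I_E,\dots,w_K\mathbb I_E)$. A countable family $\mathcal W$ of packets has *bound* $c$ if
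$$\sum_{\mathbf w\in\mathcal W}\sum_{i=1}^K\langle\lambda,w_i\rangle^2\le c\|\lambda\|^2\qquad\text{for all }\lambda\in\ell^2(\mathbb Z).$$

Suppose that $\mathcal W$ has bound $1$. Take independent vectors $\zeta_{\mathbf w}\in\mathbb R^K$ with density $1+\prod_i\sin z_i$ relative to the standard normal law. Take also an independent centered Gaussian sequence $\Gamma$ with covariance $\mathrm{Id}-\sum_{\mathbf w,i}w_i\otimes w_i$. Let $P_{\mathcal W}$ be the law of
$$\Gamma+\sum_{\mathbf w,i}\zeta_{\mathbf w,i}\,w_i.$$
Each coordinate converges in $L^2$, because the $\zeta_{\mathbf w,i}$ are orthonormal.

For a standard normal $Z$ we have $\mathbb E(e^{\mathrm izZ}\sin Z)=\mathrm i\,e^{-(1+z^2)/2}\sinh z$. Hence, for finitely supported $\lambda$, the characteristic function of $P_{\mathcal W}$ is
$$\widehat P_{\mathcal W}(\lambda)=e^{-\|\lambda\|^2/2}\prod_{\mathbf w\in\mathcal W}\Big(1+e^{-K/2}\prod_{i=1}^K\sinh\langle\lambda,w_i\rangle\Big).\tag{2}$$

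**Lemma 1**

(i) *If $\mathcal W$ has bound $1$ and consists of finitely many packets with disjoint supports, then*
$$\frac{dP_{\mathcal W}}{d\gamma}=\prod_{\mathbf w\in\mathcal W}\Big(1+\prod_{i=1}^K\psi_{w_i}\Big),\qquad\psi_w(\xi)=e^{(\|w\|^2-1)/2}\sin\langle\xi,w\rangle.$$

(ii) *Let $\mathcal W$ have bound $1/2$, let $\mathcal W'\subset\mathcal W$, and let $E'\subset E$ be finite sets. Replace each $\mathbf w\in\mathcal W'$ by $\mathbf w_{E'}$. The new family has bound $1$, and the marginal of $P_{\mathcal W}*\gamma$ on $\mathbb R^E$ changes in total variation by at most*
$$2K\sum_{\mathbf w\in\mathcal W'}\|\mathbf w_{E\setminus E'}\|\,\|\mathbf w_E\|^{K-1}.$$

### 4.2 The sequence

Let $n_1,n_2,\dots$ be positive multiples of $K$ with $n_{k+1}\ge4n_k$. They will be chosen in Appendix B. Independently for all $k\ge1$ and $j\in\mathbb Z$, mark $j$ at level $k$ with probability $1/n_k$.

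Call a mark $j$ of level $k$ a *start* if no other mark of that level lies at distance less than $2n_k$. To each start attach the packet
$$w_i=(2n_k)^{-1/2}\big(\mathbb I_{(j,\,j+n_k]}-\mathbb I_{(j+n_k,\,j+2n_k]}\big)\,\mathbb I_{i+K\mathbb Z},\qquad1\le i\le K.$$
These packets have norm one, and those of one level have disjoint supports. Thus, for every finite $E$,
$$\sum_{\mathbf w\text{ of level }k}\|\mathbf w_E\|^2\le|E|/n_k.\tag{3}$$

**Lemma 2** *For every realization of the marks, the family $\mathcal W$ of all these packets has bound $1/2$.*

Given the marks, let $V$ have law $P_{\mathcal W}$. Let $\xi$ have law $\gamma$ and be independent of everything else. The sequence of Theorem 2 is
$$X_t=\operatorname{sign}(V_t+\xi_t).\tag{4}$$

## 5 Conclusions

For the weights $\phi_{p,q}$ and those in (1), we have determined which power rates of $(\alpha,\phi)$-weak dependence guarantee the CLT. With the product weight and bounded local times, asymptotic normality of the nearest neighbor estimator holds under H1–H3 for every exponent above $3/2$, and it can fail at $3/2$. We have not treated slowly varying corrections to the critical rate, or fields with a nonconstant mean.

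## Appendix A: Auxiliary results

**Theorem 5** (Ibragimov 1962; Davydov 1968) *Let $U$ and $U'$ be measurable with respect to $\mathcal M_F$ and $\mathcal M_G$. If $b,c\in(1,\infty]$ and $1/b+1/c<1$, then*
$$|\operatorname{cov}(U,U')|\le C\,\alpha(F,G)^{1-1/b-1/c}\|U\|_b\|U'\|_c.$$

**Theorem 6** (Hoeffding 1963) *The average of $u$ iid variables with values in $[-1,1]$ differs from its mean by more than $y$ with probability at most $2e^{-uy^2/2}$.*

**Theorem 7** (Smoothness of $L^\beta$; see Pinelis 1994; Rio 2009) *For $2\le\beta<\infty$ and $A,B\in L^\beta$,*
$$\|A+B\|_\beta^2\le\|A\|_\beta^2+2\|A\|_\beta^{2-\beta}\,\mathbb E(|A|^{\beta-2}AB)+(\beta-1)\|B\|_\beta^2,$$
*where the middle term is zero if $A=0$.*

**Theorem 8** (von Bahr and Esseen 1965; McLeish 1974)

(i) *Martingale differences satisfy $\mathbb E|\sum_iD_i|^b\le2\sum_i\mathbb E|D_i|^b$ for $1\le b\le2$.*

(ii) *Suppose that a martingale difference array has $\mathbb E\max_iD_{T,i}^2\to0$, and that $\sum_iD_{T,i}^2$ tends in probability to a constant $\sigma^2$. Then $\sum_iD_{T,i}\to\mathcal N(0,\sigma^2)$.*

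**Theorem 9** (Berk 1973, with the Cramér–Wold device) *Let the $n$th row of an array consist of $O(n)$ centered random vectors, with a fixed range of dependence and third absolute moments uniformly $O(n^{-3/2})$. If the covariance matrices of the row sums converge, the sums tend to the corresponding centered normal law.*

## Appendix B: Proof of main results

*Proof of Theorem 1* Assume first that $|X_t|\le1$. Since $a>1$, we may increase $p$ so that $p\ge1/2$ in case (a) and $p\ge1$ in case (b). By Theorem 5 the covariances are summable. Therefore $\mathbb ES_n^2/n\to\sigma^2$, and
$$\|S_F\|_2\le C|F|^{1/2}\quad\text{for every finite }F.\tag{5}$$
The next three lemmas refer to this bounded sequence and are proved in Appendix C.

**Lemma 3** *There is $\eta\in(0,1/2)$ such that, whenever $n\le N$, $F\subset(-\infty,0]$ and $|F|\le N$:*

(i) $\|\mathbb E(S_n\mid\mathcal M_F)\|_1\le CN^{1/2-\eta}$;

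(ii) *$|\mathbb E(g(S_F)S_n)|\le C\operatorname{Lip}(g)\,N^{1-\eta}$ for every Lipschitz function $g$.*

**Lemma 4** *Let $\beta=2+\eta$. For every $\delta>0$, $\|S_n\|_\beta\le C_\delta n^{1/2+\delta}$. Moreover, there is $\theta\in(0,1/4)$ such that, for $n,N,F$ as in Lemma 3,*
$$\|\mathbb E(S_n\mid\mathcal M_F)\|_2\le CN^{1/2-2\theta}.\tag{6}$$

Let $2^{j_T}$ be the largest power of two not exceeding $T^{1-\theta}$. Put $L=\lfloor T/2^{j_T}\rfloor$ and $T'=L2^{j_T}$. Then $\lfloor T^\theta\rfloor\le L\le2T^\theta$ and $T-T'=o(T)$. For $0\le j\le j_T$ define
$$Q_j=\frac1{T'}\sum_{i=1}^{T'/2^j}\big(S_{i2^j}-S_{(i-1)2^j}\big)^2.$$

**Lemma 5** *$Q_{j_T}\to\sigma^2$ in $L^1$.*

Split $S_{T'}$ into consecutive block sums $B_1,\dots,B_L$ of length $2^{j_T}$. Let $R_i$ be the conditional expectation of $B_i$ given all the variables in the preceding $i-1$ blocks. By (6),
$$\sum_i\|R_i\|_2\le CT^{1/2-\theta}=o(\sqrt T).$$
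The variables $D_i=(B_i-R_i)/\sqrt{T'}$ are martingale differences. The last bound and Lemma 5 give $\sum_iD_i^2\to\sigma^2$ in probability. By Lemma 4, for small $\delta$,
$$\sum_i\mathbb E|D_i|^\beta\le C_\delta L^{1-\beta/2}T^{\beta\delta}\to0.$$
Theorem 8(ii) now gives the CLT for $S_{T'}$, and (5) transfers it to $S_T$.

Now let $m<\infty$. Write $X_t=X_t'+X_t''$, where $X_t'$ is $X_t\mathbb I\{|X_t|\le y\}$ minus its mean. Both parts satisfy $D(a,\phi)$, and the bounded case applies to the first. Since $a(1-2/m)>1$, Theorem 5 shows that the series for $\sigma^2$ converges absolutely and that
$$\sup_T\frac1T\operatorname{var}\Big(\sum_{t=1}^TX_t''\Big)\le C\|X_0''\|_m^2\to0\qquad(y\to\infty).$$
So the limiting variance of the first part tends to $\sigma^2$, and letting $y\to\infty$ completes the proof. □

*Proof of Theorem 2* Consider the sequence (4). The marks are stationary, and a shift only permutes the residue classes in (2). Hence the sequence is strictly stationary.

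(i) If $\lambda$ has fewer than $K$ nonzero coordinates, its support misses a residue class. Every inner product over $i$ in (2) then contains a zero factor. So any $K-1$ coordinates of $V$ are independent standard normal variables, and any $K-1$ of the $X_t$ are independent fair signs.

(ii) By symmetry assume $v\le u$, and put $E=F\cup G$. Call level $k$ *high* if $n_k>r/8$, and *low* otherwise. Replace every high packet $\mathbf w$ by $\mathbf w_F$.

After this change no packet meets both $F$ and $G$. The conditional characteristic function (2) on $\mathbb R^E$ therefore splits into a factor for $F$ and a factor for $G$. The second depends only on marks of low levels $k$ at distance less than $4n_k$ from $G$. The first depends only on the corresponding marks near $F$ and on the high marks. These two sets of marks are disjoint, so the modified variables on $F$ and on $G$ are independent.

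It follows that $\alpha(F,G)$ is at most three times the total variation distance between the original and the modified laws on $E$. Since $K-1\ge2p\ge1$ and $\|\mathbf w_E\|\le1$, the Cauchy–Schwarz inequality and (3) give, at level $k$,
$$\sum_{\mathbf w}\|\mathbf w_G\|\,\|\mathbf w_E\|^{K-1}\le\Big(\sum_{\mathbf w}\|\mathbf w_G\|^2\Big)^{1/2}\Big(\sum_{\mathbf w}\|\mathbf w_E\|^{4p}\Big)^{1/2}\le\Big(\frac v{n_k}\Big)^{1/2}\Big(\frac{2u}{n_k}\Big)^p.$$
Apply Lemma 1(ii) given the marks, and sum over the high levels. This yields $\alpha(F,G)\le Cu^pv^{1/2}r^{-p-1/2}$ for every permitted choice of the $n_k$.

(iii) Let $V^{(k)}$, $X^{(k)}$ and $S_T^{(k)}$ be built from the levels $1,\dots,k$ only, so that $V^{(0)}$ has law $\gamma$. The argument for (i) applies to them. The factorization in (ii) shows that $V^{(k)}$ has a finite range of dependence. Hence $S_T^{(k)}/\sqrt T\to\mathcal N(0,1)$ for each fixed $k$. Lemma 1(ii) with $E'=\emptyset$, together with (3), gives
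$$d_{TV}\big((X_t)_{t=1}^T,(X_t^{(k)})_{t=1}^T\big)\le CT/n_{k+1}.\tag{7}$$

Fix $n_1,\dots,n_{k-1}$ and let $n=n_k$ tend to infinity. Condition on the marks of level $k$. Let $\mathcal W^*$ be the set of packets of that level meeting $[1,n]$; there are at most two.

By (2), on $[1,n]$ the sequence $V^{(k)}+\xi$ has the law of $V^{(k-1)}$ plus an independent sequence of law $P_{\mathcal W^*}$. By Lemma 1(i), the conditional expectation of $\exp(\mathrm iS_n^{(k)}/\sqrt n)$ is therefore
$$\mathbb E\Big[\exp\big(\mathrm iS_n^{(k-1)}/\sqrt n\big)\prod_{\mathbf w\in\mathcal W^*}\Big(1+\prod_i\psi_{w_i}(\xi)\Big)\Big].\tag{8}$$

The integrand is a bounded continuous function of the vector with coordinates $S_n^{(k-1)}/\sqrt n$ and $\langle\xi,w_i\rangle$. By Theorem 9 this vector may be replaced by a Gaussian vector with the same covariance, with error $o(1)$. The error is uniform in the marks, since every sequence of configurations has a subsequence along which $|\mathcal W^*|$ is constant and the covariance matrices converge.

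The first coordinate has variance one, and the others are mutually independent with variance $1/K$. Since $V_t^{(k-1)}$ is standard normal, $\operatorname{cov}(X_t^{(k-1)},\xi_{t'})=\pi^{-1/2}\mathbb I\{t=t'\}$. Thus the covariance of the first coordinate with $\langle\xi,w_i\rangle$ is
$$(\pi n)^{-1/2}\sum_{t=1}^nw_i(t)=\rho_{\mathbf w}+O(1/n),$$
where $\rho_{\mathbf w}$ is the average of the left side over $i$. The Gaussian identity used for (2) shows that (8) equals
$$e^{-1/2}\prod_{\mathbf w\in\mathcal W^*}\big(1+e^{-K/2}\sinh^K\rho_{\mathbf w}\big)+o(1).$$

Every factor of this product is at least one. With probability at least $\frac12(1-1/n)^{4n}\ge2^{-9}$ there is a start in $[0,n/2]$, and its packet has $\rho_{\mathbf w}\ge1/(6K)$. So there is $c_1>0$, depending only on $K$, such that
$$\mathbb E\cos\big(S_{n_k}^{(k)}/\sqrt{n_k}\big)\ge e^{-1/2}+c_1\tag{9}$$
for all sufficiently large $n_k$.

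Starting from $n_0=T_0=1$, choose $n_k\ge\max\{4n_{k-1},kT_{k-1}\}$ so that (9) holds. Then choose $T_k\ge n_k$ so that the law of $S_{T_k}^{(k)}/\sqrt{T_k}$ is within Kolmogorov distance $1/k$ of $\mathcal N(0,1)$. By (7),
$$S_{T_k}/\sqrt{T_k}\to\mathcal N(0,1),\qquad\liminf_k\mathbb E\cos(S_{n_k}/\sqrt{n_k})>e^{-1/2}.$$
Any four of the signs are independent, so $\mathbb ES_T^4\le3T^2$. A subsequence of $S_{n_k}/\sqrt{n_k}$ therefore converges to a law with mean zero and variance one. By the last display this law is not normal. □

*Proof of Theorem 3* If $a>a^*$, use Theorem 1(a) when $q\ge1/2$, and Theorem 1(b) with exponent $p+q$ when $q<1/2$. For the converse it suffices to treat $a=a^*$.

Suppose first that $a^*>m/(m-2)$. Then $p>1/2$, and we take the sequence of Theorem 2. For $q'=\min(q,1/2)$ it satisfies
$$\alpha(F,G)\le C\Big(\frac{\max(u,v)}r\Big)^p\Big(\frac{\min(u,v)}r\Big)^{q'}.\tag{10}$$
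Indeed, (10) follows from Theorem 2(ii) when $\min(u,v)\le r$, and is trivial otherwise. So $D(p+q',\phi_{p,q})$ holds and the CLT fails.

Suppose now that $a=m/(m-2)$. This case is classical. For completeness we give an example of the renewal type used by Davydov (1973) and Doukhan et al. (1994).

Take iid integers $\tau_j$ with $P(\tau_j\ge k)=k^{-1-a}$ for $k\ge1$, and independent fair signs $\varepsilon_j$. Let $J(t)$ be the least $j$ with $j\le t<j+\tau_j$, which is finite by the Borel–Cantelli lemma. Put
$$X_t=\varepsilon_{J(t)}\,y(\tau_{J(t)}),\qquad y(k)=k^{(a-1)/2}(1+\log k)^{-1/2}.$$
If $m=\infty$, then $|X_t|\le1$. Otherwise
$$\mathbb E|X_0|^m\le\mathbb E[\tau_0y(\tau_0)^m]\le C\sum_kk^{-1}(1+\log k)^{-m/2}<\infty.$$

The variables $(X_t)_{t\le0}$ depend only on indices $j\le0$. Deleting those indices changes $(X_t)_{t\ge r}$ with probability at most $\sum_{k>r}k^{-1-a}\le r^{-a}$. Hence $D(a,1)$ holds.

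The event $\{J(j)=j\}$ has positive probability and is independent of $\tau_j$. On it, $J(t)=j$ throughout $[j,j+\tau_j)$. Given all the $\tau_j$, the sum $S_T$ is a Rademacher sum, and for every integer $k$ its variance $v_T$ satisfies
$$v_T\ge\sum_{j=1}^{T-k}\tau_j^2y(\tau_j)^2\,\mathbb I\{J(j)=j,\ \tau_j\le k\}.$$
Since $\mathbb E[\tau_0^2y(\tau_0)^2]=\infty$, the ergodic theorem gives $v_T/T\to\infty$ almost surely. The Paley–Zygmund inequality gives $P(S_T^2\ge v_T/2)\ge1/12$. So $S_T/\sqrt T$ is not tight. □

*Proof of Theorem 4* (a) Fix $z\in\mathbb R$, and put $y=f(x)+z/\sqrt T$ and $b=k_T/(2Ty)$. For large $T$,
$$\{\widehat f(x)\ge y\}=\{h_T\le b\}=\Big\{\frac1T\sum_{t=1}^T\ell_t(b)\ge y\Big\}.$$
By H1 and H3, $\mathbb E\ell_0(b)=f(x)+O(b^2)=f(x)+o(T^{-1/2})$. By H2, $\mathbb E\ell_0=f(x)$ and $\|\ell_0\|_m<\infty$. Theorem 5 and dominated convergence give
$$\frac1T\operatorname{var}\sum_{t=1}^T(\ell_t(b)-\ell_t)\le C\sum_{r\ge0}\min\big\{\|\ell_0(b)-\ell_0\|_2^2,\ (1+r)^{-a(1-2/m)}\big\}\to0.$$
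Consequently, for every $z$,
$$P\big(\sqrt T(\widehat f(x)-f(x))\ge z\big)=P\Big(\frac1{\sqrt T}\sum_{t=1}^T(\ell_t-f(x))+o_P(1)\ge z\Big).\tag{11}$$
The sequence $\{\ell_t\}$ inherits $D(a,\phi)$, so Theorem 1 applies.

(b) Take $\{X_t\}$ from Theorem 2. Independently, take iid variables $U_t$, uniform on $[0,1]$. With $\Phi$ the standard normal distribution function, put
$$\mathcal X_t(\mathbf s)=\frac{\Phi^{-1}\big((s_1+U_t)\bmod1\big)}{2+X_t},$$
with the convention $\Phi^{-1}(0)=0$.

These fields are pairwise independent. Conditioning on $\{X_t\}$ and using Theorem 5 shows that they inherit (10). The density $f$ is an equal mixture of the $\mathcal N(0,1)$ and $\mathcal N(0,1/9)$ densities, so H1 holds.

The occupation measure of $\mathcal X_t$ is exactly $\mathcal N(0,(2+X_t)^{-2})$. Thus H2 holds with $m=\infty$, and $\ell_t-f(0)=X_t/\sqrt{2\pi}$. Pairwise independence gives the variance bound leading to (11) directly. The claim follows from (11) and Theorem 2(iii). □

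## Appendix C: Proof of the auxiliary lemmas

*Proof of Lemma 1* Under $\gamma$,
$$\mathbb E\big[\psi_w(\xi)e^{\mathrm i\langle\lambda,\xi\rangle}\big]=\mathrm i\,e^{-(1+\|\lambda\|^2)/2}\sinh\langle\lambda,w\rangle.$$
Functions of disjoint sets of coordinates are independent. So the density in (i) has the characteristic function (2), which proves (i).

For (ii), restricting all the packets of a family to one set preserves its bound. A union of two families of bound $1/2$ has bound $1$. This covers the new family and all the intermediate families below.

On $\mathbb R^E$ every packet $\mathbf w$ can be replaced by $\mathbf w_E$. By (2), for any family $\mathcal V\cup\{\mathbf w\}$ of bound $1$,
$$P_{\mathcal V\cup\{\mathbf w\}}*\gamma=P_{\mathcal V}*P_{\{\mathbf w\}}.$$
Changing one packet from $\mathbf w_E$ to $\mathbf w_{E'}$ therefore costs at most the distance between $P_{\{\mathbf w_E\}}$ and $P_{\{\mathbf w_{E'}\}}$.

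For $\|w\|,\|w'\|\le1$ we have, in $L^1(\gamma)$,
$$\|\psi_w\|_1\le\|w\|,\qquad\|\psi_w-\psi_{w'}\|_1\le2\|w-w'\|.$$
Telescope the product of the $K$ independent factors in (i). This bounds the cost by $2K\|\mathbf w_{E\setminus E'}\|\|\mathbf w_E\|^{K-1}$.

Now change the packets of $\mathcal W'$ one at a time. The characteristic functions converge to that of the final family. Total variation distance is lower semicontinuous under weak convergence, which gives (ii). □

*Proof of Lemma 2* Consider the Gram matrix of all the vectors $w_i$. Its diagonal entries are $1/K$. Distinct vectors of the same level are orthogonal, as are vectors of different residue classes. For vectors of levels $k<l$ in the same class, the inner product has absolute value at most
$$K^{-1}\sqrt{n_k/n_l}\le K^{-1}2^{-(l-k)}.$$
The shorter vector has sum zero. So this inner product vanishes unless the shorter interval straddles an end or the midpoint of the longer one.

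A given vector thus interacts with at most three vectors of each lower level and at most two of each higher level. The absolute row sums are at most $(1+3+2)/K\le1/2$. By Schur's test the Gram matrix has norm at most $1/2$, which is the claim. □

*Proof of Lemma 3* Let $\Delta=a-p-1/2$ in case (a) and $\Delta=a-p$ in case (b). Put
$$\epsilon=\frac\Delta{10a},\qquad r=\lceil N^{1-2\epsilon}\rceil,\qquad A=S_F,\qquad B=\sum_{r<t\le n}X_t.$$
We prove the lemma with $\eta=\epsilon/2$. We may assume $F\ne\emptyset$, $g(0)=0$ and $\operatorname{Lip}(g)=1$. By (5), $\|S_n-B\|_2\le CN^{1/2-\epsilon}$ and $\|g(A)\|_2\le CN^{1/2}$. It therefore suffices to prove both claims with $B$ in place of $S_n$.

(i) Let $U$ be $\mathcal M_F$-measurable with $|U|\le1$. In case (a), Theorem 5 applied term by term gives $|\mathbb E(UB)|\le CN^{1+p}r^{-a}$. In case (b) it gives $|\mathbb E(UB)|\le C(N^pr^{-a})^{1/2}\|B\|_2$. Both bounds are at most $CN^{1/2-\epsilon}$.

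(ii) We first decompose $g$ according to the size of its argument. Let $J=\lceil\frac12\log_2N\rceil$ and $y_j=2^j\sqrt N$ for $0\le j\le J$. Then $4^j\le4N$ and $y_J\ge N\ge|A|$. Let $\pi_j$ be the projection onto $[-y_j,y_j]$, and put
$$g_0=g\circ\pi_0,\qquad g_j=g\circ\pi_j-g\circ\pi_{j-1}\quad(j\ge1).$$
Then $g(A)=\sum_jg_j(A)$. Each $g_j$ is $1$-Lipschitz and bounded by $y_j$. For $j\ge1$ it vanishes on $[-y_j/2,y_j/2]$.

Next we approximate $g_j(A)$ by a function of few variables. Draw
$$u_j=\lceil N^{1+3\epsilon}4^{-j}\rceil\le5N^{1+3\epsilon}4^{-j}$$
indices from $F$, uniformly with replacement and independently of the sequence. Let $A_j$ be $|F|$ times the average of the sampled variables. By Theorem 6,
$$P\big(|A_j-A|>N^{-\epsilon}y_j/4\big)\le2e^{-N^\epsilon/32}.$$

Outside this exceptional event, if $j\ge1$ and $|A|\le y_j/4$, then $g_j(A_j)=g_j(A)=0$. So outside it, for every $j$,
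$$|g_j(A_j)-g_j(A)|\le N^{-\epsilon}(|A|+\sqrt N).$$
On the exceptional event the difference is at most $2N$. Also, $P(|A|>y_j/4)\le C4^{-j}$ by (5). Hence
$$\mathbb E|g_j(A_j)-g_j(A)|^2\le CN^{1-2\epsilon},\qquad\mathbb E|g_j(A_j)|\le C2^{-j}\sqrt N.$$

By Markov's inequality, some deterministic choice of the indices satisfies both bounds with tripled constants. For this choice write $H_j=g_j(A_j)$. It depends on at most $u_j$ variables with indices in $F$, and
$$\|H_j\|_\infty\le2^j\sqrt N,\qquad\|H_j\|_1\le C2^{-j}\sqrt N,\qquad\Big\|g(A)-\sum_jH_j\Big\|_2\le C(J+1)N^{1/2-\epsilon}.\tag{12}$$

In case (a), Theorem 5 and $p\ge1/2$ give
$$|\operatorname{cov}(H_j,B)|\le CN^{3/2}2^ju_j^pr^{-a}\le C2^{j(1-2p)}N^{1-\Delta+5a\epsilon}\le CN^{1-\Delta/2}.$$

In case (b), apply the same construction to $B$, with $g$ the identity. This produces variables $H_l'$ satisfying the analogue of (12). For $j\le l$, (12) and Theorem 5 give the two bounds
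$$|\operatorname{cov}(H_j,H_l')|\le CN2^{j-l},\qquad|\operatorname{cov}(H_j,H_l')|\le CN2^{j+l}u_j^pr^{-a}.$$
Since $p\ge1$, their geometric mean is
$$CN(4^ju_j^pr^{-a})^{1/2}\le CN^{1-\Delta/4}.$$
The case $l\le j$ is symmetric.

Sum these covariances and add the approximation errors from (12). In both cases,
$$|\mathbb E(g(A)B)|=|\operatorname{cov}(g(A),B)|\le C(J+1)^2N^{1-\epsilon}\le CN^{1-\eta}.\qquad\square$$

*Proof of Lemma 4* Let $\mu_n=\max_{i\le n}\|S_i\|_\beta^2$. Fix an integer $k\ge2$ and put $N=kn$. A sum $S_i$ with $i\le N$ is obtained by adding at most $k$ consecutive blocks of length at most $n$. Apply Theorem 7 at each step, with $A$ the current sum and $B$ the next block.

On $[-N,N]$ the function $|y|^{\beta-2}y$ has Lipschitz constant at most $2N^\eta$. If $\|A\|_\beta\ge1$, Lemma 3(ii) therefore bounds the middle term in Theorem 7 by $CN$. If $\|A\|_\beta<1$, Hölder's inequality bounds it by $2\|B\|_\beta\le1+\mu_n$. Since $\beta<3$, we obtain
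$$\mu_{kn}\le3k\mu_n+Ck^2n.$$
Iteration gives $\mu_{k^j}\le C_k(3k)^j$, and so $\mu_n\le C_kn^{1+\log3/\log k}$. Taking $k$ large proves the first claim.

The variable $R=\mathbb E(S_n\mid\mathcal M_F)$ now satisfies $\|R\|_1\le CN^{1/2-\eta}$ and $\|R\|_\beta\le C_\delta N^{1/2+\delta}$. With $\nu=(\beta-2)/(2\beta-2)$, Hölder's inequality gives $\|R\|_2\le\|R\|_1^\nu\|R\|_\beta^{1-\nu}$. Taking $\delta=\nu\eta/2$ yields (6) with $\theta=\nu\eta/4$. □

*Proof of Lemma 5* Fix $j<j_T$ and put $n=2^j$. The difference $Q_{j+1}-Q_j$ is the average of the variables $U_i=A_iB_i/n$, where $A_i$ and $B_i$ are the sums over the two halves of the $i$th block of length $2n$.

There are at least $L\ge\lfloor n^\theta\rfloor$ such variables. Divide them into consecutive groups with sizes between $\lfloor n^\theta\rfloor$ and $2\lfloor n^\theta\rfloor$. Each group involves at most $4n^{1+\theta}$ times.

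Within one group, let $\mathcal F_i$ be generated by the $X_t$ of that group up to the end of block $i$. Condition first on the $X_t$ of the group that precede $B_i$. Then (5), (6) and the Cauchy–Schwarz inequality give
$$\|\mathbb E(U_i\mid\mathcal F_{i-1})\|_1\le Cn^{-1/2}n^{(1+\theta)(1/2-2\theta)}\le Cn^{-\theta}.$$

By Lemma 4, $\|U_i\|_{\beta/2}\le C_\delta n^{2\delta}$. By Theorem 8(i), the average of $U_i-\mathbb E(U_i\mid\mathcal F_{i-1})$ over the group has $L^1$ norm at most $C_\delta n^{2\delta-\theta(1-2/\beta)}$. Choose $\delta$ small and average over the groups. We obtain $c>0$ such that
$$\|Q_{j+1}-Q_j\|_1\le C2^{-cj}\qquad(j<j_T),$$
uniformly in $T$. Hence $\|Q_{j_T}-Q_j\|_1\le C2^{-cj}$ for $j\le j_T$.

For fixed $j$, $Q_j$ is an average of bounded stationary variables whose covariances tend to zero by $D(a,\phi)$. It therefore tends in $L^2$ to $2^{-j}\mathbb ES_{2^j}^2$ as $T\to\infty$. This number tends to $\sigma^2$ as $j\to\infty$, which proves the lemma. □
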